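# On slowly converging Markov chains that look independent at every atom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Renewal methods diagnose the convergence of an MCMC setup from its visits to atoms. We determine, up to a subpolynomial factor, how slow a chain can be when these visits look ideal at every atom. For infinitely many $N$ we construct a non-reversible chain on $N$ states, with uniform stationary distribution, in which the visits to each single state have exactly the same law as under independent sampling. Yet the chain needs $N^{1-o(1)}$ steps to approach stationarity, and the number of steps needed to estimate a certain mean is inflated by a factor $N^{1-o(1)}$. Both exponents are optimal. For two or more atoms of prescribed masses whose joint visits look independent, we also find the best convergence bound from one of these atoms, up to a factor that does not depend on time.

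**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, atom, return time, lower bound, non-reversible chain, nilpotent matrix.

## 1. Introduction

An MCMC algorithm estimates a mean $\mathbb E_\pi h$ by averaging $h$ along a Markov chain with transition matrix $P$ and stationary distribution $\pi$. The experimenter must choose a time $n_{\rm stat}$ after which the chain is nearly stationary, and a time $n_{\rm Var}$ at which the average has small variance.

Renewal theory helps with both choices, because the visits to an atom cut the trajectory into independent pieces (see Mykland, Tierney and Yu, 1995; Robert, 1995). Romaniuk (2007, Lemmas 4 and 5) bounds $n_{\rm stat}$ using the return probabilities of an atom, the tail of its return time, and the time of the first visit. If the chain starts at the atom, the return law determines all three. That paper tries two different atoms of one chain. It closes by suggesting that the conditions might be improved, and that the number and allocation of the atoms should be examined.

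In a finite space every state is an atom, so the experimenter could try them all. We study the most reassuring outcome of such an inspection:
$$P^n(x,x)=\pi(x)\quad\text{for every state } x \text{ and every } n\ge1. \tag{1}$$
In a run started at $x$, or from $\pi$, the visits to $x$ then have exactly the law they have under iid sampling. For uniform $\pi$ on $N$ states, Romaniuk's Lemma 4 gives $n_{\rm stat}=O(N)$ at fixed accuracy, whereas iid sampling needs one step. One might hope that combining the return laws of all the atoms would remove most of this gap.

We prove that it does not. For infinitely many $N$ there is a chain with uniform $\pi$ that satisfies (1) and has, at accuracy $1/4$,
$$n_{\rm stat}\ \ge\ N\exp\big(-C\sqrt{\log N\log\log N}\big).$$
A corresponding bound holds for $n_{\rm Var}$. Consider any bound on $n_{\rm stat}$ that is valid for all finite ergodic chains and depends only on the return laws of the individual states. For these $N$ it must report at least $N^{1-o(1)}$ steps, even for the uniform iid sampler. Our chains are necessarily non-reversible.

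General limits of convergence diagnosis are known on infinite spaces (Asmussen, Glynn and Thorisson, 1992; Matsui Smola, 2026). Two results on finite spaces are closer to ours. Benjamini et al. (2006) give graphs with very different expansion and the same return law at *one* root. Mehta and Schulman (2020) give doubly stochastic matrices with all nontrivial eigenvalues zero and edge expansion $O(N^{-1/2})$, hence with $n_{\rm stat}=\Omega(\sqrt N)$. Their spectral condition says that (1) holds *on average* over $x$. Here it holds at every state, and the exponent is optimal. We know of no earlier slowly converging chain with property (1).

Section 2 gives the definitions and the elementary upper bounds. Section 3 contains the construction and the lower bounds. In Section 4 we apply the same ideas to several atoms of prescribed masses. Section 5 describes what remains open.

## 2. Basic definitions and theorems

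All state spaces are finite, and stationary distributions are strictly positive. We write
$$d_x(n)=\tfrac12\sum_y|P^n(x,y)-\pi(y)|,\qquad n_{\rm stat}(\varepsilon_1)=\min\{n:\max_x d_x(n)\le\varepsilon_1\}.$$
The matrix with all rows equal to $\pi$ is $\Pi_\pi$. For uniform $\pi$ we denote it by $J$, with the space or its size as a subscript when needed.

Matrices act on column vectors, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A nonnegative matrix with row and column sums at most 1 has norm at most 1. A subspace *reduces* $M$ if it is invariant under both $M$ and $M^{\mathsf T}$. A nonnegative matrix is *acyclic* if it is strictly upper triangular in some ordering of the states. All its positive powers then have zero diagonal.

**Definition 1** *A chain is* flat *if it satisfies (1). A real matrix $M$ on $\mathcal X$, possibly with negative entries, is* balanced *if its row and column sums equal 1. A balanced matrix is* flat *if $M^n(x,x)=1/|\mathcal X|$ for all $x$ and all $n\ge1$.*

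A flat chain started at $x$, or from $\pi$, is at $x$ at any $m$ given positive times with probability $\pi(x)^m$. So the indicators of the events $X_n=x$, $n\geq1$, are iid.

The next lemma uses standard arguments. For part (a) compare Glynn and Iglehart (1988).

**Lemma 1** *Let $P$ be a flat chain on $N\ge2$ states.*

*(a) We have $P^{N-1}=\Pi_\pi$. In particular the chain is ergodic. If it is reversible, then $P=\Pi_\pi$.*

*(b) Suppose that distinct states $x_1,\dots,x_\ell$ of total mass $p$ satisfy*
$$P^n(x_i,x_j)=\pi(x_j)\quad\text{for all } i,j \text{ and all } n\ge1. \tag{2}$$
*Then $d_{x_i}(n)\le(1-p)^n$ for all $i$ and $n\ge1$.*

*Proof.* (a) On the $(N-1)$-dimensional space of functions of mean zero, all powers of $P$ have trace zero. So $P$ is nilpotent there. A self-adjoint nilpotent operator is zero.

(b) By (2), from any $x_j$ the time $\zeta$ of the next visit to $\{x_1,\dots,x_\ell\}$ is geometric with parameter $p$. Decompose according to the last such visit among the times $1,\dots,n$. Both $P^n(x_i,\cdot)$ and $\pi$ then dominate the measure
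$$\sum_{m=0}^{n-1}\sum_j\pi(x_j)\Pr\nolimits_{x_j}(X_m=\cdot\,,\ \zeta>m),$$
whose mass is $1-(1-p)^n$. ∎

## 3. Construction of slowly converging flat chains

We first reduce the problem to building a flat chain that almost always moves upwards in some ordering. A binary counter does this, but it uses too many states. We then find an efficient digit in a large base $b$, which is only approximately flat. Its errors can be cancelled exactly with an auxiliary register. One register serves all the digits, which keeps its cost small.

### 3.1. Introducing clocks

**Definition 2** *A* clock *is a flat chain with a decomposition $P=A+F$, where $A,F\ge0$ and $A$ is acyclic. A step from $x$ to $y$ is declared a* tick *with probability $F(x,y)/P(x,y)$. The* rate *of the clock is the stationary probability $\varphi=\pi F\mathbf 1$ of a tick.*

Every closed path of a clock contains a tick. So a coordinate that is resampled at each tick can do anything between ticks without affecting the return probabilities.

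**Lemma 2** *Let $P=A+F$ be a clock of rate $\varphi$, and let $K$ be a stochastic matrix with stationary distribution $\mu$. Then*
$$P'=A\otimes K+F\otimes\Pi_\mu \tag{3}$$
*is a flat chain with stationary distribution $\pi\otimes\mu$. If $K$ is the identity on $\{0,1\}$ and $\mu(1)=q$, then $P'$ is a clock of rate $(1-q+q^2)\varphi$.*

*Proof.* Stationarity is immediate. Since $K\Pi_\mu=\Pi_\mu K=\Pi_\mu$, we have
$$(P')^n=A^n\otimes K^n+(P^n-A^n)\otimes\Pi_\mu . \tag{4}$$
This proves flatness, because $A^n$ has zero diagonal.

For the last claim, order the pairs lexicographically, with the new bit most significant. Let the acyclic part consist of $A\otimes I$ and those old ticks at which the new bit changes from 0 to 1. Such ticks have stationary probability $q(1-q)\varphi$. ∎

Start from the one-state clock, with $A=0$ and $F=1$, and apply Lemma 2 $t$ times. We call the result the *binary counter* on $\{0,1\}^t$. Its stationary bits are iid with mean $q$, and its rate is $(1-q+q^2)^t$. For $q=1/2$ it has $N=2^t$ states and rate $(3/4)^t=N^{-0.415\ldots}$. Our aim is the rate $N^{-1+o(1)}$.

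### 3.2. An efficient digit

The digit is a cyclic shift with rare backward jumps, tuned so that the traces of its powers are close to 1. Mehta (2022) proposed related matrices on a path. The series for the roots of a trinomial used below is classical.

**Lemma 3** *For every integer $b\ge3$ and every $0<\eta<1$ there is a stochastic circulant matrix $Y$ on $\mathbb Z_b$ with $Y(y,y+1)\ge\eta^{1/b}$ and characteristic polynomial*
$$\chi(\lambda)=\lambda^b-(1-\eta)\lambda^{b-1}-\eta=(\lambda-1)\big(\lambda^{b-1}+\eta(\lambda^{b-2}+\dots+1)\big). \tag{5}$$

*Proof.* Near infinity the map $w=\lambda(1-1/\lambda)^{1/b}$ has an inverse
$$\lambda(w)=w+\frac1b+\sum_{m\ge1}\gamma_mw^{-m}.$$
Put $\psi(u)=u^{1-1/b}(1-u)^{1/b}$. Lagrange inversion, the reflection formula and the beta integral give
$$\gamma_m=-\frac1m[\lambda^{-1}]\,w^m=\frac{(-1)^m}{m}\binom{m/b}{m+1}=\frac{\sin(\pi m/b)}{\pi m}\int_0^1\psi(u)^m\,du .$$
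In particular, $\gamma_m=0$ when $b$ divides $m$.

For $\rho>0$ and $1\le m<b$ define
$$c_m(\rho)=\frac{\sin(\pi m/b)}{\pi}\int_0^1\int_0^{\psi(u)/\rho}\frac{v^{m-1}}{1+v^b}\,dv\,du>0 .$$
These functions extend holomorphically to the sector $|\arg\rho|<\pi/b$. For $\rho>1$, expanding $(1+v^b)^{-1}$ gives $c_m(\rho)=\sum_{l\ge0}\gamma_{m+lb}\,\rho^{-m-lb}$.

Let $S$ be the cyclic shift, with $S(y,y+1)=1$, and set
$$G(\rho)=\rho S+\frac1bI+\sum_{m=1}^{b-1}c_m(\rho)S^{-m}.$$
For large $\rho$, its eigenvalues are the $b$ distinct numbers $\lambda(w)$ with $w^b=\rho^b$. Each satisfies $\lambda^b-\lambda^{b-1}=\rho^b$. So $G(\rho)$ has characteristic polynomial $\lambda^b-\lambda^{b-1}-\rho^b$ for large $\rho$, and by analytic continuation for all $\rho>0$.

Take $\rho=\eta^{1/b}/(1-\eta)$ and $Y=(1-\eta)G(\rho)$. Then (5) holds and $Y(y,y+1)\ge\eta^{1/b}$. The common row sum of $Y$ is a positive root of (5), so it equals 1. ∎

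**Lemma 4** *Let $\eta\le1/(2b)$, $Z=Y-J$ and $D(z)=1+\eta(z+\dots+z^{b-1})$. Then $\det(I-zZ)=D(z)$, and $|Z^n(y,y)|\le b\eta$ for all $n\ge1$. Moreover, there are real vectors $f,g$ of zero sum, with $\|f\|\le1$ and $\|g\|\le24b^2$, such that*
$$g^{\mathsf T}(I-zZ)^{-1}f=1/D(z). \tag{6}$$

*Proof.* The determinant follows from (5). We have $\sum_{n\ge1}z^n\operatorname{tr}Z^n=-zD'(z)/D(z)$. The absolute values of the coefficients of this series sum to at most $(\eta b^2/2)/(1-b\eta)\le\eta b^2$. As $Z$ is circulant, the diagonal bound follows.

Put $\kappa=(1-\eta)(1-1/b)$, so that $\chi'(\lambda)=b\lambda^{b-2}(\lambda-\kappa)$. We have
$$|\chi(\kappa)|=\frac{(1-\eta)^b(1-1/b)^{b-1}}b+\eta\ge\frac1{6b},$$
and $|\chi'|\le2b$ on the unit disc. Hence the nontrivial eigenvalues $\lambda_1,\dots,\lambda_{b-1}$ of $Y$ satisfy $|\lambda_j-\kappa|\ge1/(12b^2)$. They are also nonzero, and therefore simple. Partial fractions give
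$$\frac1{D(z)}=\sum_j\frac{\lambda_j^{b-2}(\lambda_j-1)}{\chi'(\lambda_j)(1-z\lambda_j)}=\frac1b\sum_j\frac{\lambda_j-1}{(\lambda_j-\kappa)(1-z\lambda_j)} .$$
Take $f=\delta_0-\mathbf 1/b$ and $g^{\mathsf T}=f^{\mathsf T}(Z-I)(Z-\kappa I)^{-1}$. The vector $f$ has squared weight $1/b$ on each nonconstant Fourier vector. This gives (6) and the norm bounds. ∎

### 3.3. Correcting the return probabilities

**Definition 3** *Let $M$ be a balanced matrix on $\mathcal X$. A* delay line *of length $m$ on a set $L\subset\mathcal X$ consists of a subspace $E$ that reduces $M$, and vectors $\alpha,\beta_1,\dots,\beta_m\in E$ of norm at most 2. We require that all vectors in $E$ have zero sum and vanish outside $L$, and that*
$$\beta_i^{\mathsf T}M^n\alpha=\mathbb 1\{n=i-1\}\qquad(1\le i\le m,\ n\ge0). \tag{7}$$

Two delay lines and two fresh bits suffice to cancel errors that are confined to the first $m$ steps.

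**Lemma 5** *Let a balanced matrix $M$ on $\mathcal X$ have delay lines $(E_l,\alpha_l,\beta_{l,i})$ of length $m$ on disjoint sets $L_l$, $l=1,2$. Suppose that*
$$M^n(x,x)=1/|\mathcal X|+a_{n,1}(x)+a_{n,2}(x)\qquad(n\ge1).$$
*Assume that each $a_{n,l}$ has zero sum, vanishes on $L_l$, is zero for $n>m$, and has norm at most $\delta^2$, where $0<\delta\le1$.*

*For $(r,x)\in\{\pm1\}^2\times\mathcal X$ put*
$$u_{n,l}(r,x)=-\tfrac14r_l\,a_{n,l}(x),\qquad v_l(r,x)=r_l\,\mathbb 1\{x\notin L_l\},$$
*and write $\hat e(r,x)=e(x)/2$ for a vector $e$ on $\mathcal X$. Let*
$$\Delta=\sum_{l=1}^2\Big(u_{1,l}v_l^{\mathsf T}+\delta\,\hat\alpha_lv_l^{\mathsf T}+\delta^{-1}\sum_{i=2}^m u_{i,l}\hat\beta_{l,i-1}^{\mathsf T}\Big). \tag{8}$$
*Then $J_4\otimes M+\Delta$ is balanced and flat, and $\|\Delta\|\le12m\delta\sqrt{|\mathcal X|}$.*

*Proof.* All vectors in (8) have zero sum, so the matrix is balanced. The norm bound follows from $\|u_{n,l}\|\le\delta^2/2$, $\|v_l\|\le2\sqrt{|\mathcal X|}$ and $\|\hat e\|=\|e\|$.

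Write $\hat M=J_4\otimes M$. Summation over $r$ shows that $\hat Mu$, $v^{\mathsf T}\hat M$, $v^{\mathsf T}\hat\alpha$ and $\hat\beta^{\mathsf T}u$ vanish for all indices. Also $v_l^{\mathsf T}u_{n,l'}=0$. For $l\ne l'$ this follows by summing over $r$, and for $l=l'$ from the assumptions on $a_{n,l}$.

Expand $(\hat M+\Delta)^n$ for $n\ge2$. In a nonzero product, a factor ending in $v^{\mathsf T}$ must be last, and a factor beginning with $u$ must be first. Apart from $\hat M^n$, three kinds of products remain.

The first two kinds are multiples of $\hat M^{n-1}\hat\alpha_lv_l^{\mathsf T}$ and of $u_{i,l}\hat\beta_{l,i-1}^{\mathsf T}\hat M^{n-1}$. Each is an outer product of a vector supported over $L_l$ and a vector vanishing there, so its diagonal is zero. The products of the third kind sum to
$$\sum_{l,l'}\sum_{i=2}^m u_{i,l}\big(\beta_{l,i-1}^{\mathsf T}M^{n-2}\alpha_{l'}\big)v_{l'}^{\mathsf T}=\sum_lu_{n,l}v_l^{\mathsf T},$$
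by (7) and the disjointness of $L_1$ and $L_2$. The diagonal of this matrix is $-(a_{n,1}+a_{n,2})/4$, which cancels the error in $\hat M^n$. For $n=1$ the same cancellation is read directly from (8). ∎

### 3.4. Sharing one register among many digits

Fix integers $b\ge3$ and $k\ge1$. Let $t$ be the least integer with $(3/4)^t\le1/(6b)$, so that $2^t\le2(6b)^3$. Put
$$N=(4b)^k\cdot2^t\cdot14kb,\qquad \eta=N^{-c}, \tag{9}$$
where $c$ is a large absolute constant. In this subsection, the exponents written $O(1)$ are absolute and do not depend on $c$.

Take $Y$ from Lemma 3. Write $Y=A+F$, where $A(y,y+1)=\eta^{1/b}$ for $0\le y\le b-2$ and all other entries of $A$ are zero. The mean row sum of $F$ is
$$\xi=1-(1-1/b)\eta^{1/b}\le(1+c\log N)/b. \tag{10}$$

*The register.* The set $\mathcal R$ is a disjoint union of *tracks* $(j,l)$, where $1\le j\le k$ and $l\in\{0,1,2\}$. Track $(j,l)$ is a copy of $\{1,\dots,m_l\}\times\{+,-\}$, with $m_0=b$ and $m_1=m_2=3b$. Thus $|\mathcal R|=14kb$.

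Define a doubly stochastic matrix $\sigma_j$ on $\mathcal R$ as follows. On each track $(j,l)$ it moves $(i,\pm)$ to $(i-1,\pm)$ if $i>1$, and it moves position 1 to position $m_l$ with a fresh uniform sign. It fixes the states of all other tracks. On a track $(j,l)$, put $e_i=(\delta_{(i,+)}-\delta_{(i,-)})/\sqrt2$ and $e_0=e_{m_l+1}=0$. Then
$$\sigma_je_i=e_{i+1},\qquad\sigma_j^{\mathsf T}e_i=e_{i-1}\qquad(1\le i\le m_l). \tag{11}$$

Let $\Gamma_j$ be the orthogonal projection onto the vectors that are supported on the three tracks $(j,\cdot)$ and have zero sum on each of them. Then
$$\sigma_j^n-I=(\sigma_j^n-I)\Gamma_j=\Gamma_j(\sigma_j^n-I),\qquad\sigma_j\Gamma_i=\Gamma_i\sigma_j=\Gamma_i\quad(i\ne j). \tag{12}$$
On product spaces, $\sigma_j$ and $\Gamma_j$ act on the register coordinate.

*The uncorrected chain.* Let $A_{k+1}+F_{k+1}$ be the binary counter with $q=1/2$ on $\mathcal W_{k+1}=\{0,1\}^t$. For $j=k,\dots,1$ put
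$$\mathcal W_j=\{\pm1\}^2\times\mathbb Z_b\times\mathcal W_{j+1},\qquad B_j=A\otimes I+F\otimes A_{j+1},\qquad A_j=J_4\otimes B_j .$$
By induction, $B_j$ and $A_j$ are acyclic, in the lexicographic order with later coordinates more significant. Their row and column sums are at most 1, and their mean row sum is
$$1-\xi^{\,k+1-j}(3/4)^t. \tag{13}$$

On $\mathcal X_j=\mathcal W_j\times\mathcal R$ define the doubly stochastic matrices
$$Q_{k+1}=A_{k+1}\otimes I+F_{k+1}\otimes J_{\mathcal R},\qquad Q_j=J_4\otimes(A\otimes\sigma_j+F\otimes\sigma_jQ_{j+1}).$$
Note that $|\mathcal X_1|=N$. By induction, the $\mathcal W_j$-coordinate of $Q_j$ is a Markov chain whose transition matrix dominates $A_j$ entrywise.

**Lemma 6** *If $c$ is a sufficiently large absolute constant, there is a balanced flat matrix $P_1$ on $\mathcal X_1$ with $\|P_1-Q_1\|\le N^{-3}$.*

*Proof.* We construct balanced flat matrices $P_j$ on $\mathcal X_j$, for $j=k+1,\dots,1$, such that
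$$P_j\Gamma_i=\Gamma_iP_j=A_j\otimes\Gamma_i\qquad(i<j). \tag{14}$$
This condition keeps the tracks of the remaining digits available. The matrix $P_{k+1}=Q_{k+1}$ is flat by Lemma 2. It satisfies (14) because $J_{\mathcal R}\Gamma_i=\Gamma_iJ_{\mathcal R}=0$. Suppose that $P_{j+1}$ has been constructed.

*Step 1: attaching a digit.* On $\mathcal X=\mathbb Z_b\times\mathcal X_{j+1}$ consider the balanced matrix
$$M_0=A\otimes\sigma_j+F\otimes\sigma_jP_{j+1}.$$
By (12) and (14), for $m\ge1$,
$$(\sigma_j^n-I)P_{j+1}^m=P_{j+1}^m(\sigma_j^n-I)=A_{j+1}^m\otimes(\sigma_j^n-I).$$
The right-hand side has zero diagonal. So $\sigma_j$ commutes with $P_{j+1}$, and every diagonal entry of $\sigma_j^nP_{j+1}^m$ equals $1/|\mathcal X_{j+1}|$. In the expansion of $M_0^n$, the term without $F$ has zero diagonal. Therefore, for a state $x$ with digit $y\in\mathbb Z_b$,
$$M_0^n(x,x)=\frac{Y^n(y,y)}{|\mathcal X_{j+1}|}=\frac1{|\mathcal X|}+\frac{Z^n(y,y)}{|\mathcal X_{j+1}|}. \tag{15}$$

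Let $H$ be the space of zero-sum vectors that depend only on $y$. It reduces $M_0$. We identify it isometrically with the zero-sum vectors on $\mathbb Z_b$. Then $M_0$ acts on $H$ as $Z$, and the vectors $f,g$ of Lemma 4 lie in $H$.

Let $L_l\subset\mathcal X$ be the set where the register is on track $(j,l)$. Using the vectors $e_i$ of that track, put
$$E_l=\mathbb R^{\mathbb Z_b\times\mathcal W_{j+1}}\otimes\operatorname{span}(e_1,\dots,e_{m_l}).$$
The spaces $H,E_0,E_1,E_2$ are mutually orthogonal. By (11) and (14), $E_l$ reduces $M_0$, which acts on it as $B_j\otimes\sigma_j$. In particular, $M_0^b$ vanishes on $E_0$.

Let $\omega$ be the positive constant unit vector on $\mathbb Z_b\times\mathcal W_{j+1}$. Entrywise, $\omega^{\mathsf T}B_j^i\le\omega^{\mathsf T}$ and $(I-B_j)\omega\ge0$. Hence, by (13),
$$1-\omega^{\mathsf T}B_j^n\omega=\sum_{i=0}^{n-1}\omega^{\mathsf T}B_j^i(I-B_j)\omega\le n(3/4)^t\le\tfrac12\qquad(n\le3b).$$
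So $E_l$ is a delay line of length $m_l$ on $L_l$, with
$$\alpha_l=\omega\otimes e_1,\qquad\beta_{l,i}=\frac{\omega\otimes e_i}{\omega^{\mathsf T}B_j^{i-1}\omega}.$$

Let $\Lambda$ be the orthogonal projection onto $H\oplus E_0$. In $M_0^n\Lambda$, the part on $H$ is $Z^n\otimes J$. The part on $E_0$ has zero diagonal, because $B_j$ is acyclic. Thus (15) becomes
$$\big(M_0^n(I-\Lambda)\big)(x,x)=1/|\mathcal X|. \tag{16}$$

*Step 2: removing the eigenvalues of the digit.* We use pole placement, a device from linear control (see Kailath, 1980). Put
$$M=M_0+\eta fg^{\mathsf T}+\sqrt\eta\,\alpha_0g^{\mathsf T}+\sqrt\eta\,f\sum_{i=1}^{b-2}\beta_{0,i}^{\mathsf T}. \tag{17}$$
This matrix is balanced and commutes with $\Lambda$, and $M(I-\Lambda)=M_0(I-\Lambda)$. Hence $E_1$ and $E_2$ remain delay lines for $M$. Also $\|M-M_0\|\le N^{O(1)}\sqrt\eta$.

We compute the determinant of $I-zM$ on $H\oplus E_0$. The $E_0$-block has determinant 1. By (7), its Schur complement is
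$$I-zZ-\eta\Big(z+z^2\sum_{i=1}^{b-2}z^{i-1}\Big)fg^{\mathsf T}=I-zZ-(D(z)-1)fg^{\mathsf T}.$$
By Lemma 4, this has determinant $D\cdot\big(1-(D-1)/D\big)=1$. So $M$ is nilpotent on $H\oplus E_0$.

The subspace spanned by $H$ and $\alpha_0,M_0\alpha_0,\dots,M_0^{b-1}\alpha_0$ has dimension less than $2b$. It is invariant under $M_0$ and contains the range of $M-M_0$. Hence it is invariant under $M$, and $M^b$ maps $H\oplus E_0$ into it. It follows that $M^{3b}\Lambda=0$.

Let $a_n$ be the diagonal of $M^n\Lambda$. By (16),
$$M^n(x,x)=1/|\mathcal X|+a_n(x).$$
By nilpotency, $a_n$ has zero sum, and it is zero for $n\ge3b$. Since $\|M_0\Lambda\|\le1$, Lemma 4 gives, for large $c$,
$$|a_n(x)|\le b\eta+(1+\|M-M_0\|)^{3b}-1\le N^{O(1)}\sqrt\eta .$$
For $x\notin L_0$, the vector $\Lambda\delta_x$ depends only on the digit $y$ of $x$. So the same is true of $a_n(x)=(\Lambda\delta_x)^{\mathsf T}M^n\Lambda\delta_x$.

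*Step 3: cancelling the remaining errors.* Put
$$a_{n,2}=a_n\mathbb 1_{L_1}-\frac{\sum_{x\in L_1}a_n(x)}{|L_0|}\,\mathbb 1_{L_0},\qquad a_{n,1}=a_n-a_{n,2}.$$
Each $a_{n,l}$ has zero sum and vanishes on $L_l$. For large $c$, Lemma 5 applies with $m=3b$ and $\delta=N^{O(1)}\eta^{1/4}\le1$. It gives a balanced flat matrix $P_j=J_4\otimes M+\Delta$ on $\mathcal X_j$.

We check (14). For $i<j$, (12) and the induction hypothesis give $M_0\Gamma_i=\Gamma_iM_0=B_j\otimes\Gamma_i$. Outside the tracks $(j,\cdot)$, every vector occurring in (17) or (8) is independent of the register coordinate. So $\Gamma_i$ annihilates all these vectors, and (14) holds for $P_j$.

Finally, since $\|F\|\le1$ and $\|\sigma_j\|\le1$,
$$\|P_j-Q_j\|\le\|P_{j+1}-Q_{j+1}\|+\|M-M_0\|+\|\Delta\|.$$
Summing over $j$ gives $\|P_1-Q_1\|\le N^{O(1)}\eta^{1/4}$. This is at most $N^{-3}$ when $c$ is large enough. ∎

**Theorem 1** *There is an absolute constant $C$ with the following property. For every sufficiently large $T$ there is a clock with uniform stationary distribution and rate at most $1/T$, whose number of states $N$ satisfies*
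$$T\le N\le T\exp\big(C\sqrt{\log T\log\log T}\big).$$

*Proof.* Take $P_1$ from Lemma 6. Put $\theta=N^{-2}$ and $P=(1-\theta)P_1+\theta J$. The entries of $P_1$ are at least $-N^{-3}$, so $P$ is doubly stochastic. It is flat because
$$P^n=(1-\theta)^nP_1^n+\big(1-(1-\theta)^n\big)J.$$

Order $\mathcal X_1$ by the $\mathcal W_1$-coordinate, breaking ties arbitrarily. Take the strictly upper triangular part of $P$ as the acyclic part. By (13), a stationary step of $Q_1$ fails to move upwards with probability at most $\xi^k$. Each row of $P-Q_1$ has $\ell^1$-norm at most $3N^{-2}$. So the rate is at most $\xi^k+3N^{-2}$.

It remains to choose $b$ and $k$. Put $\tau=\log T$ and $b=\lceil\exp\sqrt{\tau\log\tau}\,\rceil$. Let $k$ be the least integer with $(b/\tau^2)^k\ge2T$. Then $k=O(\sqrt{\tau/\log\tau})$, and (9) gives
$$2T\le N\le T\,b^{O(1)}k\,(4\tau^2)^k=T\exp\big(O(\sqrt{\tau\log\tau})\big).$$
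In particular $\log N=O(\tau)$, so (10) gives $\xi\le\tau^2/b$ for large $T$. The rate is then at most $1/(2T)+3N^{-2}\le1/T$. ∎

### 3.5. Bounding the $n_{\rm stat}$ and $n_{\rm Var}$ values

**Theorem 2** *There is an absolute constant $C$ such that the following holds for infinitely many $N$. There are a flat chain on $N$ states with uniform $\pi$, a function $h$ with values $\pm1$ and mean zero, and a number $T\ge N\exp(-C\sqrt{\log N\log\log N})$, such that for all $n\ge0$ and $s\ge1$*
$$\frac1N\sum_xd_x(n)\ge\frac12\Big(1-\frac nT\Big),\qquad\operatorname{Var}_\pi\Big(\frac1s\sum_{i=1}^sh(X_i)\Big)\ge\frac T{T+s}. \tag{18}$$
*Conversely, every flat chain on $N\ge2$ states has $d_x(N-1)=0$ for all $x$. For such a chain, the variance in (18) is at most $2N/s$ whenever $|h|\le1$.*

*Proof.* Apply Lemma 2 to the clock of Theorem 1, with $K=I$ on $\{\pm1\}$ and $\mu$ uniform. This doubles the number of states. Let $h$ be the new coordinate.

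By (4), $d_x(n)$ is at least half the probability of no tick in $n$ steps from $x$. Averaged over $x$, this probability is at least $1-n/T$. This proves the first inequality.

In a stationary run, condition on the trajectory of the clock and its ticks. The $R$ ticks between times 1 and $s$ split $X_1,\dots,X_s$ into $R+1$ blocks. The function $h$ is constant on each block, and its values on different blocks are independent fair signs. So the average has conditional mean zero and, by the Cauchy–Schwarz inequality, conditional variance at least $1/(R+1)$. Since $\mathbb ER\le s/T$, Jensen's inequality gives the second bound.

The converse follows from Lemma 1(a), which also shows that covariances vanish at all lags of at least $N-1$. ∎

For the constructed chain, $n_{\rm stat}(1/4)\ge T/2$. Even after an exactly stationary start, variance $\varepsilon_2$ requires
$$n_{\rm Var}-n_{\rm stat}\ge T(1/\varepsilon_2-1).$$
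The iid sampler has the same return law at every state. It needs one step to become stationary and $\lceil1/\varepsilon_2\rceil$ observations to reach this variance.

**Remark 1** The frozen sign can be replaced by any finite sampler $K$. By Lemma 2 and Theorem 1, adjoining an auxiliary variable with $T^{1+o(1)}$ values gives a flat chain. If this variable starts from the uniform distribution, the original coordinate can be coupled to follow $K$ for $n$ steps with probability at least $1-n/T$.

**Remark 2** Condition (2) says that the joint record of the visits to $\ell$ atoms is that of iid sampling. For $\ell=2$ this record contains the secondary chain of Romaniuk (2007), together with its time stamps. If $P$ is the chain of Theorem 2, then $P\otimes J_\ell$ is flat and still satisfies both lower bounds. Its states split into groups of $\ell$ atoms, each group satisfying (2). So the loss is still $(N'/\ell)^{1-o(1)}$ on $N'=\ell N$ states, when atoms are inspected in disjoint groups of size $\ell$ fixed in advance.

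## 4. Example of application

Now let the masses of the observed atoms be prescribed, and let the rest of the state space be arbitrary. A binary counter with biased bits shows that Lemma 1(b) has the best possible rate.

**Theorem 3** *Let $\ell\ge2$, and let $p_1,\dots,p_\ell>0$ have sum $p<1$. Consider all finite flat chains with states $x_1,\dots,x_\ell$ that satisfy (2) and have $\pi(x_i)=p_i$. For every $n\ge1$, the supremum over these chains satisfies*
$$\Big(1-\frac{p_1}p\Big)(1-p)^n\le\sup d_{x_1}(n)\le(1-p)^n. \tag{19}$$

*Proof.* The upper bound is Lemma 1(b).

For the lower bound, take the binary counter on $t$ bits with $(1-q)^t=p$. The state $\mathbf 0$ has mass $p$. It is the least state, so every step into it is a tick. As $t\to\infty$ we have $q=O(1/t)$, and the rate satisfies
$$\varphi_t=p\Big(1+\frac{q^2}{1-q}\Big)^t\longrightarrow p .$$

Ticks that do not end at $\mathbf 0$ have stationary frequency $\varphi_t-p$. Their expected number in one excursion from $\mathbf 0$ is therefore $(\varphi_t-p)/p$. By flatness, the length of the excursion is geometric with parameter $p$. Hence the probability $w_n$ of no tick in $n$ steps from $\mathbf 0$ satisfies
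$$w_n\ge(1-p)^n-(\varphi_t-p)/p .$$

Apply Lemma 2 with $K=I$ on $\{1,\dots,\ell\}$ and $\mu(i)=p_i/p$. Put $x_i=(\mathbf 0,i)$. By (4), these states satisfy (2). From $x_1$, the last coordinate at time $n$ has law $w_n\delta_1+(1-w_n)\mu$. So $d_{x_1}(n)\ge(1-p_1/p)w_n$. Let $t\to\infty$. ∎

In this setting, the number of atoms and their allocation affect the optimal rate only through the total mass $p$.

As an illustration, take the masses $2/20$ and $4/20$ of the two atoms in the example of Romaniuk (2007). Suppose that the chain is flat and that these two atoms satisfy (2). From the first atom, the worst possible distance after $n$ steps lies between $\frac23(0.7)^n$ and $(0.7)^n$. For accuracy $0.01$, thirteen steps always suffice, and eleven steps may fail.

## 5. Concluding remarks

We asked how far renewal bounds can be improved by inspecting every atom in turn. For flat chains with uniform stationary distribution, Theorem 2 shows that the order $N$ cannot be replaced by $N^{1-\gamma}$ for any $\gamma>0$. This holds both for $n_{\rm stat}$ and for the inflation of $n_{\rm Var}$.

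A substantially better bound therefore needs information of another kind. Reversibility is one possibility, by Lemma 1(a). The passage times between all pairs of states are another, since their laws determine $P$.

We have determined the exponent, but not the exact order. A factor $\exp(O(\sqrt{\log N\log\log N}))$ separates our lower and upper bounds. We do not know whether a flat chain with uniform stationary distribution can have $n_{\rm stat}(1/4)$ of order $N$.
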